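# The Price of Error Guarantees for Distinct Values on Low-Skew Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating the number of distinct values in a column of $n$ rows after examining $r$ of them. The best worst-case ratio error is of order $\sqrt{n/r}$. Charikar, Chaudhuri, Motwani, and Narasayya asked whether an error guarantee can be combined with accuracy on low-skew columns with many distinct values. We determine this trade-off up to constant factors, for error bounds that hold with probability $0.9$.

Fix $\kappa>1$, and consider columns with at least $r$ distinct values whose multiplicities lie within a factor $\kappa$ of one another, up to rounding. Among estimators with worst-case error $b\ge42\sqrt{n/r}$, adaptive or not, the least possible error on these columns is

$$\Theta\left(\max\left\{1,\ \frac{\sqrt n}{r},\ \frac{n}{rb}\sqrt{\ln r}\;e^{-2\sqrt{\ell\ln r}}\right\}\right),\qquad \ell=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

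Thus constant error on these columns, together with the optimal worst-case guarantee, requires examining $n^{1-o(1)}$ rows. For uniform columns, $\Theta(\sqrt n)$ rows suffice. We also find the optimal width, on low-skew columns, of confidence intervals that are valid on all columns. Finally, we show that the estimator AE, for which a guarantee was conjectured, can have error $\Omega(n/r)$.

## 1. INTRODUCTION

A query optimizer that estimates distinct values from a sample has two needs. The estimate should never be extremely wrong, and it should be close when the column is well behaved. The standard well-behaved case is *low skew*, where all values occur about equally often.

Each need can be met separately. Ratio error $O(\sqrt{n/r})$ is achievable on all columns, and this is best possible [5; 2]. On low-skew columns, counting repetitions among $O(\sqrt n)$ sampled rows gives constant error. Charikar et al. [5, Section 5.2] asked for a single estimator that has a guarantee and also does well on low-skew data with many distinct values. They proposed the Adaptive Estimator AE for this purpose and conjectured that it has a guarantee. They also argued that every estimator should report a confidence interval.

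This paper determines how far these goals can be met. We first construct a low-skew column that no estimator can tell apart from a column with many more distinct values. We then give a confidence interval and an estimator that match the resulting lower bounds within constant factors. The answer changes sharply between uniform columns and columns with any fixed amount of skew, however small.

### 1.1 Related Work

The hybrid estimators of Haas et al. [10] and Haas and Stokes [11] measure the skew of the sample and then choose a formula. The lower bound of Charikar et al. [5] hides about $n/r$ singletons in a column with one value. Applied to a column with $D$ values, it gives a gap of order $n/(rD)$. This is vacuous once $D\ge n/r$, so it leaves the question above open.

The additive-error problem has been studied by Raskhodnikova et al. [13], Valiant and Valiant [14], and Wu and Yang [17; 18]. Ferreira Pinto and Harms [9] and Wang [16] study the testing of support size. These are worst-case results, and they do not measure the cost of a guarantee on easy columns. We borrow moment matching and the Poisson approximation of sample statistics from [13; 15], and the use of Chebyshev polynomials from [17]. Bounding the unseen values by a linear program goes back at least to Efron and Thisted [8].

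Two lines of work are closest to ours. Batu and Canonne [3] and Diakonikolas, Kane, and Stewart [6] show that testing whether a distribution is uniform on an unknown set of size $D$ takes $\Theta(D^{2/3})$ samples at constant distance. Our $n^{2/3}$ threshold for intervals on uniform columns is the counterpart of their result. Their comparison of second and third moments is the degree-one case of the argument in Section 4.

Eden et al. [7] assume a predictor that gives every frequency within a constant factor. They show that additive error $\epsilon n$ then takes roughly $n^{1-\Theta(1/\log(1/\epsilon))}$ samples. Their estimator also uses Chebyshev polynomials on intervals of bounded ratio. Their guarantee assumes that the predictor is correct, whereas our subject is the cost of staying correct when the low-skew assumption fails.

Asking for intervals that are valid on a large class and short on a subclass is standard in nonparametric statistics; see Low [12]. We know of no earlier determination of this width, or of the error trade-off, for distinct values.

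### 1.2 Overview and Discussion of Main Results

Call a column *$\kappa$-flat* if its largest and smallest multiplicities satisfy $n_{\max}\le\kappa n_{\min}+1$. The additive 1 allows for rounding, so a 1-flat column is as uniform as divisibility permits. Define

$$\delta=\delta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Phi_j=j\,\delta^{2(j-1)^2/j}\,r^{-1/(2j)},\qquad \Phi=\max_{j\ge1}\Phi_j,$$

where $j$ ranges over integers and $0^0=1$. The first terms are $r^{-1/2}$, $2\delta r^{-1/4}$ and $3\delta^{8/3}r^{-1/6}$.

For an integer $1\le D_0\le r$, let $\mathcal F$ be the class of $\kappa$-flat columns with at least $D_0$ distinct values, and put

$$W=\frac nr\left(\Phi+\frac1{D_0}\right).$$

Our results concern bounds that hold with probability $0.9$. They are uniform over $\kappa$ in any bounded range, so $\kappa$ may tend to 1 with $n$.

**Error Guarantee:** Among estimators with worst-case error $b\ge42\sqrt{n/r}$, the least possible error on $\mathcal F$ is $\Theta(\max\{1,\sqrt n/r,W/b\})$.

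**Confidence:** Among intervals that are valid on all columns, the least possible ratio of the endpoints on $\mathcal F$ is $\Theta(1+W)$.

The following table gives the order of the sample size that is necessary and sufficient for three goals. Here $D_0=r$ and $\ell=\ln(1/\delta)$.

| Goal on $\mathcal F$ | $\kappa=1$ | Fixed $\kappa>1$ |
|---|---|---|
| Constant error, no guarantee elsewhere | $\sqrt n$ | $\sqrt n$ |
| Constant error, worst-case error $O(\sqrt{n/r})$ | $\sqrt n$ | $n\ln n\;e^{-4\sqrt{\ell\ln n}}$ |
| Constant endpoint ratio, valid on all columns | $n^{2/3}$ | $n\sqrt{\ln n}\;e^{-2\sqrt{\ell\ln n}}$ |

For example, take $r=n^{3/4}$ and $\kappa=1.01$. Constant error on $\mathcal F$ is easy to achieve. Yet every estimator with the optimal worst-case error $O(n^{1/8})$ has error $n^{1/8-o(1)}$ on $\mathcal F$.

Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 treats AE and other heuristics.

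## 2. PRELIMINARIES

A column has $n$ rows and $D$ distinct values. A sample contains $d$ distinct values, of which $f_i$ occur exactly $i$ times. We call $(f_1,f_2,\dots)$ the *fingerprint* of the sample. The ratio error of an estimate $\hat D$ is $\max\{\hat D/D,\,D/\hat D\}$.

An estimator knows $n$ and examines at most $r$ rows, possibly adaptively and at random. It has *error $a$ on a class* if, on every column of the class, its ratio error is at most $a$ with probability at least $0.9$. *Worst-case error* refers to the class of all columns.

By Markov's inequality, expected ratio error $b$ implies error $10b$ in this sense, so our lower bounds apply to expected ratio error too. A bound only on the ratio between $E[\hat D]$ and $D$, as in the analysis of GEE in [5], is a different notion. We consider it only in Theorem 4.

An interval $[L,U]$ with $L\ge1$ is *valid* if on every column it contains $D$ with probability at least $0.9$. It has *width $w$ on a class* if on every column of the class $U\le wL$ with probability at least $0.9$.

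Throughout, $400\le r\le n$ and $t=n/r$. We fix an integer $K\ge2$, assume $1\le\kappa\le K$, and set $\beta=\delta(K+1)<1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$.

We use three standard facts. Distances between distributions are total variation distances.

* The Chebyshev polynomial $T_k$ satisfies $T_k\big(\frac{\kappa+1}{\kappa-1}\big)=\frac12(\delta^k+\delta^{-k})$ for $\kappa>1$.
* The distance between $\mathrm{Bin}(N,\pi)$ and $\mathrm{Poi}(N\pi)$ is at most $\pi$ [1].
* Two vectors of independent Poisson variables with means $(\varphi_i)$ and $(\varphi_i')$ are at distance at most $\sqrt Q$, where $Q=\sum_i(\sqrt{\varphi_i}-\sqrt{\varphi_i'})^2$. This holds because their Hellinger affinity is $e^{-Q/2}$.

**LEMMA 1.**

*(i) For fixed $\kappa>1$, $\Phi=\Theta\big(\sqrt{\ln r}\,e^{-2\sqrt{\ell\ln r}}\big)$, with constants depending on $\kappa$.*

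*(ii) $r^{-1/2}\le\Phi\lesssim1/\ln r$.*

*(iii) If $\Phi_j=\Phi$, then $j^2r^{-1/(2j)}\delta^{-2(j-1)/j}\lesssim1$.*

PROOF. Write $R=\ln r$. For $\delta>0$,

$$\ln\Phi_j=\ln j-2\ell j-\frac{R}{2j}+4\ell-\frac{2\ell}{j}.$$

(i) Let $j_0=\frac12\sqrt{R/\ell}$. Then $2\ell j+R/(2j)=2\sqrt{\ell R}+2\ell(j-j_0)^2/j$. The factor $je^{-2\ell(j-j_0)^2/j}$ is at most $2j_0$ for $j\le2j_0$, and at most $je^{-\ell j/2}=O(1)$ for larger $j$. At $j=\lceil j_0\rceil$ it is at least $j_0e^{-2\ell}$.

(ii) The lower bound is $\Phi_1$. Since $\Phi$ is nondecreasing in $\kappa$, the upper bound follows from (i) at $\kappa=K$.

(iii) The case $j=1$ is clear. If $j\ge2$, then $\delta>0$. From $\Phi_j\ge\Phi_{j-1}$ and $\ln\frac j{j-1}\le\frac1{j-1}$ we get

$$2\ell(j^2-j-1)\le j+R/2. \tag{1}$$

For $j=2$ this says $\delta^{-1}\le er^{1/4}$, which suffices. For $j\ge3$ we have $(j-1)/(j^2-j-1)\le2/5$, so (1) bounds the quantity in (iii) by $e^{2/5}j^2e^{-3R/(10j)}$. As $\ell\ge\ln(1/\beta)$, (1) also gives $j\lesssim\sqrt R$. Hence the quantity is bounded. $\square$

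## 3. NEGATIVE RESULT FOR LOW-SKEW DATA

We want to hide many singletons in a flat column. Simply adding them would raise $f_1$, so we compensate by adjusting the multiplicities of the other values. Even a narrow range of multiplicities has room to cancel the effect on the first $2j$ collision counts, provided the singletons occupy only about a $\delta^{2j-2}$ fraction of the rows. We then make the multiplicities small enough that the remaining differences are lost in sampling noise. Balancing these two requirements produces $\Phi_j$.

**THEOREM 1.** *If an estimator, possibly adaptive and randomized, has error $a$ on $\mathcal F$ and worst-case error $b$, then*

$$ab\gtrsim W\qquad\text{and}\qquad a\ge\sqrt n/r.$$

*If a valid interval has width $w$ on $\mathcal F$, then $w\gtrsim W$.*

PROOF. To *shuffle* a column, permute its rows uniformly at random and rename its values by a uniformly random injection into $\{1,\dots,n\}$. We may assume that an algorithm examines exactly $r$ different rows. On a shuffled column, the unexamined rows remain exchangeable after every probe. So, whatever its strategy, the algorithm sees a uniform ordered sample without replacement, with random names (cf. [2]). Call columns $A$ and $B$ *confusable* if these two views are at distance at most $1/2$.

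Suppose $A\in\mathcal F$ is confusable with $B$. On shuffled $A$, the event $\hat D\le aD_A$ has probability at least $0.9$, and the event $\hat D\ge D_B/b$ has probability at least $0.4$. These events must intersect. Likewise, $U\le wL\le wD_A$ has probability at least $0.8$, and $U\ge D_B$ has probability at least $0.4$. Therefore

$$ab\ge D_B/D_A\qquad\text{and}\qquad w\ge D_B/D_A. \tag{2}$$

If $B$ also lies in $\mathcal F$, the same argument gives $a^2\ge D_B/D_A$.

**Step 1: Two simple pairs.** If $n\ge r^2$, let $A$ be 1-flat with $r^2$ values, and let $B$ have $n$ values. A sample from $A$ contains a repetition with probability at most $\binom r2/r^2<1/2$. Hence $a\ge\sqrt n/r$. This bound is trivial if $n<r^2$.

Since $ab\ge1$, $w\ge1$ and $W\lesssim t$, we may now assume $t\ge10$. Let $q=2/t$, and consider the *Bernoulli sample* that keeps each row independently with probability $q$. By Chebyshev's inequality it has fewer than $r$ rows with probability at most $2/r\le0.005$. Otherwise its fingerprint suffices to simulate the view of the algorithm. So two columns are confusable if their Bernoulli fingerprints are at distance at most $0.4$.

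Following [5], let $A$ be 1-flat with $D_0$ values, and form $B$ by overwriting $\lfloor t/5\rfloor$ rows with new, distinct values. The probability that some overwritten row is sampled is at most $0.4$. By (2), $ab$ and $w$ are $\gtrsim t/D_0$.

It remains to find a confusable pair with $A\in\mathcal F$ and $D_B/D_A\gtrsim t\Phi$.

**Step 2: Parameters.** Choose $j$ with $\Phi_j=\Phi$, and put

$$k=2j-2,\qquad \omega=j\,r^{-1/(2j)}\delta^{-k/j},\qquad \eta=\delta^k/4,$$

$$m=\lfloor\varepsilon t\omega\rfloor,\qquad H=2K+2,\qquad X=Hm.$$

Then $\Phi=\omega\delta^k$, and $j\omega\lesssim1$ by Lemma 1(iii). Since $jqX\le2H\varepsilon j\omega$, we can fix $\varepsilon>0$, depending only on $K$, so that

$$jqX\le\frac1{100H}\qquad\text{and}\qquad 64eH^2\varepsilon\le\frac14. \tag{3}$$

Fix $C_1\ge8$, depending only on $K$, such that $4C_1\beta^{1-i}\ge2i^3$ for all $i\ge2$. If $\varepsilon t\Phi<C_1+1$, then $t\Phi\lesssim1$ and there is nothing to prove. Otherwise

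$$m\delta^k\ge\max\{C_1,\ \varepsilon t\Phi/2\},\qquad\text{and so}\quad \eta m\ge2. \tag{4}$$

**Step 3: Matching moments.** We choose integer multiplicities $x_0<x_1<\dots<x_{2j}$. Set $x_0=1$, $x_1=m$ and $x_{2j}=X$. If $j\ge2$, set $x_v=\lceil y_v\rceil$ for $1\le v\le k+1$, where

$$y_v=m+(\kappa-1)m\sin^2\frac{(v-1)\pi}{2k}.$$

The $y_v$ are the extremal points of $T_k$, moved to $[m,\kappa m]$. Since $\kappa-1\ge4\delta$, (4) shows that consecutive $y_v$ differ by at least

$$(\kappa-1)m\sin^2\frac\pi{2k}\ge\frac{4\delta m}{k^2}\ge\frac{4C_1\beta^{1-k}}{k^2}\ge2k.$$

In all cases $x_v\le\kappa m+1\le X/2$ for $v<2j$.

Consider the Lagrange weights that extrapolate from $x_1,\dots,x_{2j}$ to the point 1:

$$c_v=\prod_{1\le i\le2j,\ i\ne v}\frac{x_i-1}{x_i-x_v}\qquad(1\le v\le2j).$$

They sum to 1, and $c_v$ is positive for odd $v$ and negative for even $v$. We claim that

$$S:=\sum_{v\text{ odd}}c_v\le4\delta^{-k}=1/\eta. \tag{5}$$

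For $v<2j$, the factor with $i=2j$ is at most 2. This proves (5) when $j=1$. For $j\ge2$, the other $k$ factors satisfy $x_i-1\le y_i$ and $|x_i-x_v|\ge(1-\frac1{2k})|y_i-y_v|$. As $(1-\frac1{2k})^k\ge\frac12$,

$$S\le4\sum_{v=1}^{k+1}\ \prod_{1\le i\le k+1,\ i\ne v}\frac{y_i}{|y_i-y_v|}=4\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le4\delta^{-k}.$$

The equality is Lagrange's formula at 0 for the shifted $T_k$, whose values at the $y_v$ alternate between $1$ and $-1$. This proves (5).

Define vectors $\mu$ and $\nu$, indexed by $0,\dots,2j$, by

$$\mu_v=\begin{cases}c_v/S&v\text{ odd},\\0&v\text{ even},\end{cases}\qquad\qquad \nu_0=\eta,\quad\nu_v=\mu_v-\eta c_v\ \ (v\ge1).$$

By (5), both are probability vectors. For a function $\psi$, write

$$\Lambda(\psi)=\sum_{v=0}^{2j}(\nu_v-\mu_v)\psi(x_v)=\eta\Big(\psi(1)-\sum_{v=1}^{2j}c_v\psi(x_v)\Big).$$

If $\psi$ is a polynomial, the remainder formula for interpolation gives

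$$|\Lambda(\psi)|\le\eta X^{2j}\max_{1\le x\le X}\frac{|\psi^{(2j)}(x)|}{(2j)!}. \tag{6}$$

**Step 4: The two columns.**

**Scenario A:** For each $v$, there are $\lfloor n\mu_v/x_v\rfloor$ values of multiplicity $x_v$.

**Scenario B:** For each $v$, there are $\lfloor n\nu_v/x_v\rfloor$ values of multiplicity $x_v$.

In each scenario fewer than $3jX$ rows are left over, and $3jX\le n/2$ by (3). Assign these rows one at a time to a currently least frequent value.

Before this assignment, the multiplicities in $A$ lie in $[m,\kappa m+1]$. Adding a row to a least frequent value preserves $\kappa$-flatness, so $A$ is $\kappa$-flat. Also $D_A\ge n/(2X)=r/(qX)\ge r$, so $A\in\mathcal F$. Finally, $D_A\le n/m$ and $D_B\ge\lfloor\eta n\rfloor\ge\eta n/2$. By (4),

$$D_B/D_A\ge\eta m/2\ge\varepsilon t\Phi/16.$$

**Step 5: The columns are confusable.** Some leftover row is sampled with probability at most $3jqX$. Ignore these rows. In $A$, the number of values of multiplicity $x_v$ that appear in the Bernoulli sample is then binomial, with success probability $\pi_v\le qX$. It is within distance $2\pi_v$ of $\mathrm{Poi}(\pi_vn\mu_v/x_v)$, where one $\pi_v$ pays for the Poisson approximation and the other for the floor. Given this number, the sample counts of these values are independent copies of $\mathrm{Bin}(x_v,q)$ conditioned to be positive.

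By Poisson splitting, the fingerprint of $A$ is therefore within distance $9jqX$ of a vector of independent Poisson variables. In this vector, $f_{s+1}$ has mean

$$\varphi_s^A=\frac{2r}{s+1}\sum_v\mu_vh_s(x_v),\qquad h_s(x)=\mathrm{Prob}[\mathrm{Bin}(x-1,q)=s].$$

The same holds for $B$, with $\nu$ in place of $\mu$.

To compare the means, use the following identity for positive integers $x$:

$$h_s(x)=\sum_{u\ge s}(-1)^{u-s}\binom usq^u\binom{x-1}u.$$

The functional $\Lambda$ vanishes on $\binom{x-1}u$ for $u<2j$, by (6). It also vanishes for $u\ge X$, because the polynomial is then zero at every $x_v$. For the remaining $u$, each factor of $(x-1)\cdots(x-u)$ has absolute value at most $X$ on $[1,X]$. So (6) bounds $|\Lambda(\binom{x-1}u)|$ by $\eta\binom u{2j}X^u/u!\le\eta(2X)^u/u!$. With $z=4qX$ and $s'=\max\{s,2j\}$, we obtain

$$|\Lambda(h_s)|\le\eta\sum_{u\ge s'}\frac{z^u}{u!}\le2\eta\frac{z^{s'}}{s'!}. \tag{7}$$

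We claim that for all $s\ge0$,

$$\Big(\sqrt{\varphi_s^A}-\sqrt{\varphi_s^B}\Big)^2\le16r\eta^2\frac{(8Hz)^{s'}}{s'!}. \tag{8}$$

First let $s\le m/2$. For integers $x\in[m,X]$,

$$h_s(x)\ge(1-qX)\frac{(qm/2)^s}{s!}\ge\frac12\cdot\frac{(z/(8H))^{s'}}{s'!}.$$

Now (8) follows from (7), since its left side is at most $(\varphi_s^A-\varphi_s^B)^2/\varphi_s^A$.

Next let $s>m/2$. Then $2^{s'}\ge m/2\ge1/\eta$ by (4). The left side of (8) is at most

$$|\varphi_s^A-\varphi_s^B|\le4r\eta\frac{z^{s'}}{s'!}\le4r\eta^2\frac{(2z)^{s'}}{s'!},$$

which proves the claim.

By (3), $8Hz\le1$. Sum (8) over $s$, and use $2j+2\le4^j$, $(2j)!\ge(2j/e)^{2j}$ and $z\le8H\varepsilon\omega$. This gives

$$Q\le r\delta^{2k}(2j+2)\frac{(8Hz)^{2j}}{(2j)!}\le r\delta^{2k}\Big(\frac{64eH^2\varepsilon\omega}j\Big)^{2j}=(64eH^2\varepsilon)^{2j}\le\frac1{16}.$$

The two fingerprints are thus at distance at most $18jqX+1/4<0.4$. Applying (2) completes the proof. $\square$

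The theorem applies to every hybrid estimator, whatever test for skew it uses. On the pair above, the test cannot reliably separate the flat column from the skewed one.

## 4. AN OPTIMAL ESTIMATOR

Our interval reports the smallest and largest numbers of distinct values that are consistent with the sample. It does not need to know $\kappa$, $K$ or $D_0$.

Draw $N\sim\mathrm{Poi}(r/2)$ and, if $N\le r$, sample $N$ rows with replacement. Put $p=1/(2t)$. Without the cap on $N$, a value of multiplicity $x$ would appear $\mathrm{Poi}(px)$ times, independently of the other values. We call $\lambda=px$ its *rate*.

A *profile* is a nonnegative real vector $F=(F_1,\dots,F_n)$ with $\sum_xxF_x=n$. In the true profile, $F_x$ is the number of values of multiplicity $x$. Write

$$D(F)=\sum_xF_x\ge1,\qquad\langle F,g\rangle=\sum_xF_x\,g(px),$$

$$\bar d(F)=\langle F,\,1-e^{-\lambda}\rangle,\qquad\bar f_i(F)=\langle F,\,e^{-\lambda}\lambda^i/i!\rangle.$$

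Call $F$ *plausible* if

$$\Big|\sqrt{\bar d(F)}-\sqrt d\Big|\le10\qquad\text{and}\qquad\Big|\sqrt{\bar f_i(F)}-\sqrt{f_i}\Big|\le10i\quad\text{for all }i\ge1.$$

Let LOWER and UPPER be the minimum and maximum of $D(F)$ over plausible profiles. These are linear programs, and the constraints with $i>\sqrt r$ are vacuous. If $N>r$ or no profile is plausible, report $[1,n]$.

The intuition for the analysis is as follows. Let $P$ be a polynomial with $P(0)=1$ that is small on the rates of the true column. For $g(\lambda)=\lambda e^{-\lambda}P(\lambda)^2$, the quantity $\langle F,g\rangle$ is a linear combination of the $\bar f_i(F)$. It is therefore small for every plausible profile. Since $g\ge0$, nothing can cancel the contribution of rare values, so a plausible profile cannot have many of them.

**THEOREM 2.** *On any column, the following hold together with probability at least $0.96$.*

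*(a) $\mathrm{LOWER}\le D\le\mathrm{UPPER}\le1764\,t\cdot\mathrm{LOWER}$.*

*(b) If the column is $\kappa$-flat, then $\mathrm{LOWER}\gtrsim\min\{D,r^2\}$ and $\mathrm{UPPER}\lesssim D(1+t\Phi)+t$.*

*In particular, the interval is valid and has width $\lesssim1+W$ on $\mathcal F$.*

PROOF. Without the cap, each of $d,f_1,f_2,\dots$ is a sum $Y$ of independent indicators. Thus $\mathrm{Var}[Y]\le E[Y]$. Also $|\sqrt Y-\sqrt{E[Y]}|\le|Y-E[Y]|/\sqrt{E[Y]}$. By Chebyshev's inequality, the probability that $N>r$ or the true profile is not plausible is at most

$$\frac2r+\frac1{100}+\sum_{i\ge1}\frac1{100i^2}<0.04.$$

Assume from now on that neither happens.

Every profile satisfies $D(F)/(4t)\le\bar d(F)\le D(F)$. Any two plausible profiles $F,F'$ satisfy

$$\sqrt{\bar d(F')}\le\sqrt{\bar d(F)}+20\le21\sqrt{D(F)}. \tag{9}$$

Hence $D(F')\le1764\,t\,D(F)$, which proves (a).

For (b), let $F$ be the true profile and $F'$ any plausible profile. We use primes for quantities of $F'$. Since $|\sqrt{\bar f_i'}-\sqrt{\bar f_i}|\le20i$,

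$$|\bar f_i'-\bar f_i|\le40i\sqrt{\bar f_i}+400i^2. \tag{10}$$

Put $m=n_{\min}$, $\alpha=pm$, $\alpha_0=\min\{\alpha,1\}$ and $\tilde\kappa=\kappa+1/m\le K+1$. The true rates lie in $[\alpha,\tilde\kappa\alpha]$ and sum to $r/2$. Therefore

$$r/\alpha\lesssim D\lesssim r/\alpha,\qquad\bar f_{i+1}\le re^{-\alpha}\frac{(\tilde\kappa\alpha)^i}{(i+1)!}. \tag{11}$$

**The lower endpoint.** If $\alpha\ge1$, then $\bar d\ge D/2$. Exchanging the profiles in (9) gives $D'\gtrsim D$.

Suppose $\alpha<1$. As $D'\ge1$, we may assume that $r$ exceeds a large constant. We have $\bar f_1\ge e^{-K-1}r/2$, so (10) and (11) give $\bar f_1'\gtrsim r$ and $\bar f_2'\lesssim r\alpha+1$. By the Cauchy–Schwarz inequality, as in Chao's bound [4],

$$D'\ge\frac{(\bar f_1')^2}{2\bar f_2'}\gtrsim\frac{r^2}{r\alpha+1}\gtrsim\min\{D,r^2\}.$$

**The upper endpoint.** Let $\tau=(1-\sqrt\beta)\alpha_0$. Call a value of $F'$ *rare* if its rate is below $\tau$. We have $\bar d\lesssim D\alpha_0$, and $D\alpha_0\gtrsim1$ by (11). So the number of values that are not rare is at most

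$$\frac{\bar d'}{1-e^{-\tau}}\lesssim\frac{\bar d+1}{\alpha_0}\lesssim D.$$

To handle the rare values, define

$$u_j=\frac{(C_2\,j/\alpha_0)^j}{\sqrt r}\quad(j\ge1),\qquad C_2=36(K+1).$$

We consider three cases.

**Case 1: $\alpha\ge\ln r$.** Here $\bar f_1\le1$, so $\bar f_1'\lesssim1$. Each rare value contributes at least $p/e$ to $\bar f_1'$. Hence $D'\lesssim D+t$.

**Case 2: $\alpha<\ln r$ and $u_1>1$.** Here $\alpha_0<C_2/\sqrt r$. If $\alpha\le1$, this gives $\alpha\lesssim r^{-1/2}$. If $\alpha>1$, then $r<C_2^2$, and the same bound holds. Hence $D'\le n\lesssim t\alpha D\lesssim t\Phi D$.

**Case 3: $\alpha<\ln r$ and $u_1\le1$.** Let $j\ge1$ be the largest integer with $u_j\le\delta^{2j-2}$. It exists because $u_i\to\infty$. For every $i$ we have $\alpha_0=C_2\,i\,r^{-1/(2i)}u_i^{-1/i}$. Using this at $i=j$, and at $i=j+1$ where $u_{j+1}>\delta^{2j}$, gives

$$\alpha_0u_j\le C_2\Phi_j,\qquad\alpha_0\delta^{2j}\le C_2\Phi_{j+1}. \tag{12}$$

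The second inequality is trivial when $\delta=0$.

Let $\tilde\delta=\delta(\tilde\kappa)\le\beta$. The derivative of $\delta(\cdot)$ on $[1,\infty)$ is at most $1/4$, so

$$\tilde\delta^{2j}-\delta^{2j}\le\frac{2j\beta^{2j-1}}{4m}\lesssim\frac1m. \tag{13}$$

Let $P$ be $T_j$ moved to $[\alpha,\tilde\kappa\alpha]$ and normalized so that $P(0)=1$. On that interval $|P|\le2\tilde\delta^j$. Moreover $P(\lambda)=\prod_{v=1}^j(1-\lambda/\rho_v)$ with all $\rho_v\ge\alpha$. Thus $P^2=\sum_{i=0}^{2j}\gamma_i\lambda^i$ with $|\gamma_i|\le\binom{2j}i\alpha^{-i}$.

Put $g(\lambda)=\lambda e^{-\lambda}P(\lambda)^2$. Then $\langle F,g\rangle\le2re^{-\alpha}\tilde\delta^{2j}$. By (10) and (11),

$$\begin{aligned}\langle F',g\rangle-\langle F,g\rangle&=\sum_{i=0}^{2j}\gamma_i\,(i+1)!\,(\bar f_{i+1}'-\bar f_{i+1})\\&\le\sum_{i=0}^{2j}\binom{2j}i\Big[40(i+1)\sqrt{re^{-\alpha}(\tilde\kappa/\alpha)^i(i+1)!}+400(i+1)^2(i+1)!\,\alpha^{-i}\Big]\\&\le40\,re^{-\alpha/2}u_j+400\,ru_j^2.\end{aligned}$$

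The last step uses $i+1\le3^j$, $(i+1)!\le(3j)^{2j}$ and $\alpha^{-i}\le\alpha_0^{-2j}$.

We have $\alpha e^{-\alpha/2}\le\alpha_0$. We also have $\alpha u_j\lesssim\alpha_0$. For $\alpha\le1$ this holds because $u_j\le1$. For $1<\alpha<\ln r$ it holds because $u_j\lesssim\Phi\lesssim1/\ln r$, by (12) and Lemma 1(ii). Since $r\lesssim\alpha D$, we conclude that

$$\langle F',g\rangle\lesssim D\alpha_0(\tilde\delta^{2j}+u_j). \tag{14}$$

A rare value has rate $\lambda\in[p,\tau)$, and there $g(\lambda)\ge e^{-1}\lambda(1-\lambda/\alpha_0)^{2j}$. If $\lambda\le\alpha_0/(4j)$, this is at least $p/(2e)$. Otherwise it is at least $\alpha_0\beta^j/(4ej)$. Since $g\ge0$ at every rate, (14) shows that the number of rare values is

$$\lesssim D\,(t\alpha_0+j\beta^{-j})(\tilde\delta^{2j}+u_j).$$

By (12), (13) and $t\alpha_0/m\le1/2$, we have $t\alpha_0(\tilde\delta^{2j}+u_j)\lesssim t\Phi+1$. Also $j\beta^{-j}(\tilde\delta^{2j}+u_j)\le2j\beta^{j-2}\lesssim1$. Hence $D'\lesssim D(1+t\Phi)$, which proves (b).

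Finally, consider a column of $\mathcal F$. If $D\le r^2$, (b) gives width $\lesssim1+W$. If $D>r^2$, then $\mathrm{UPPER}\le n$ gives width $\lesssim n/r^2\le t\Phi$. $\square$

We now turn the interval into an estimator. Given a target worst-case error $b$, define

$$\hat D_b=\max\{\mathrm{UPPER}/b,\ \sigma\cdot\mathrm{LOWER}\},\qquad\sigma=\max\{1,\sqrt n/r\}.$$

**THEOREM 3.** *For $b\ge42\sqrt t$, the estimator $\hat D_b$ has worst-case error $b$, and its error on $\mathcal F$ is*

$$\lesssim\max\{1,\ \sqrt n/r,\ W/b\}.$$

*No estimator with worst-case error $b$ improves on this bound by more than a factor depending only on $K$.*

PROOF. Assume the conclusions of Theorem 2. On any column, $\hat D_b\ge\mathrm{UPPER}/b\ge D/b$. In the other direction, $\mathrm{UPPER}/b\le1764\,tD/b\le bD$, and $\sigma\cdot\mathrm{LOWER}\le\sqrt t\,D\le bD$.

On $\mathcal F$, we have $\hat D_b/D\lesssim\max\{(1+W)/b,\sigma\}$ and

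$$\frac D{\hat D_b}\lesssim\frac D{\sigma\min\{D,r^2\}}\le\sigma.$$

Optimality follows from Theorem 1. $\square$

**COROLLARY 1.** *Fix $\kappa\ge1$, let $r=r(n)$ and $D_0=r$, and let $n\to\infty$. Each goal in the table of Section 1.2 is achievable if and only if $r$ is $\Omega$ of the corresponding entry.*

PROOF. Here $W=\Theta(t\Phi)$, because $\Phi\ge r^{-1/2}$. By Theorems 1–3, the three goals are respectively equivalent to

$$\sqrt n/r=O(1),\qquad\sqrt t\,\Phi=O(1),\qquad t\Phi=O(1).$$

For the first, take $b=n$. For the second, note that $\sqrt t\,\Phi\ge\sqrt n/r$.

If $\kappa=1$, substitute $\Phi=r^{-1/2}$. If $\kappa>1$, use Lemma 1(i). Each of the last two conditions implies $\ln t=O(\sqrt{\ln n})$, and so does each of the two claimed bounds on $r$. In that range $\sqrt{\ln r}=\sqrt{\ln n}-O(1)$. Replacing $\ln r$ by $\ln n$ in Lemma 1(i) then changes $\Phi$ by only a constant factor, and solving for $r$ gives the entries. $\square$

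## 5. HEURISTIC ESTIMATORS

### 5.1 The Adaptive Estimator AE

Theorem 1 limits every estimator designed with the aims of AE. For AE itself there is a direct counterexample. The estimator returns $d+M-f_1-f_2$, truncated to $[d,n]$, where $M$ solves one of two equations [5, Section 5.3]. For $M\ge f_1+f_2>0$, both equations have the form

$$M-f_1-f_2=f_1\,\frac{Z_1+M\theta_1}{Z_2+(f_1+2f_2)\theta_2}, \tag{15}$$

with $0\le Z_1\le Z_2/3$ and $0<\theta_1\le\theta_2$. Here $Z_1$ and $Z_2$ are the sums over $i\ge3$, and $\theta_1,\theta_2$ depend on $M$.

**THEOREM 4.** *Let $r$ be an even divisor of $n$. There is a column on which AE, given $r$ samples with replacement, has ratio error at least $n/(22r)$ with probability $1-e^{-\Omega(r)}$. If $r\ge C\ln n$ for a sufficiently large absolute constant $C$, then also $D/E[\hat D]=\Omega(n/r)$.*

PROOF. Take $n/2$ singletons and $r/2$ values of multiplicity $t$. Then $D\ge n/2$, and

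$$E[f_2]\ge\frac r4\Big(1-\frac1r\Big)^{r-1}\ge\frac r{4e}.$$

Changing one draw changes $f_2$ by at most 2. By the bounded differences inequality, $f_2\ge r/20$ with probability $1-e^{-\Omega(r)}$. Assume this holds.

A solution $M<f_1+f_2$ yields the estimate $d\le r$. For a solution $M\ge f_1+f_2$, the fraction in (15) is at most

$$\max\Big\{\frac13,\ \frac M{f_1+2f_2}\Big\}=\frac M{f_1+2f_2}.$$

Rearranging (15) gives $M\le(f_1+f_2)(f_1+2f_2)/(2f_2)\le10r$. Thus $\hat D\le11r$, which proves the first claim. The second follows from $E[\hat D]\le11r+ne^{-\Omega(r)}$. $\square$

So AE has no guarantee of smaller order than $n/r$, either in probability or for its mean.

### 5.2 Adding a Guarantee to a Heuristic

Any heuristic can be given a guarantee. For $b\ge42\sqrt t$, move its answer to the nearest point of

$$[\mathrm{UPPER}/b,\ \ b\cdot\mathrm{LOWER}].$$

On the event of Theorem 2, this range is nonempty and lies in $[D/b,bD]$. The modified heuristic therefore has worst-case error $b$.

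Let $w\lesssim1+W$ be the width bound of Theorem 2. On the same event, for a column of $\mathcal F$, the range contains $[D/h,hD]$ whenever $h\ge1$ and $b\ge hw$. In that case every answer with ratio error at most $h$ is left unchanged.

## 6. CONCLUDING REMARKS

We determined, within constant factors, what a worst-case guarantee costs on columns whose multiplicities have bounded ratio. On uniform columns with at least $r$ distinct values, it costs only a constant factor. With any fixed amount of skew, constant error and the optimal guarantee can coexist only when the sampling fraction is at least of order $\ln n\;e^{-4\sqrt{\ell\ln n}}$. Experiments on exactly uniform data therefore test an asymptotically much easier problem than experiments on nearly uniform data.

Our constants are not optimized, and we make no claim about performance at practical table sizes. It remains open to find the trade-off when $\kappa$ grows with $n$, and when the guarantee constrains only the mean of the estimate.
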